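# How Many Minimum and Maximum Values Are Needed to Estimate a Data Region?

Claude

*Autonomous unpublished manuscript*

A region that generates multi-dimensional data can be estimated by sending the samples to the real line with several mappings and keeping only the extreme values. We determine the order of the minimax loss of all such methods, with $k$ arbitrary mappings in each of $r$ adaptive rounds. The region lies in $\mathbb R^d$ under a graph of known smoothness $\beta>2$, or under a polynomial of bounded degree. The density is comparable to a known nonnegative power of the distance to the graph. For fixed $r$, our bounds agree up to constants for every sample size $n$ and every $k$, provided in the polynomial case that $k$ is at least of order $\log^2 n$. For uniform data, the number of mappings that must be fixed in advance to match the whole sample is of order $n^{(d-1)/(d+1)}$, even when the boundary is a hyperplane. Each further round lowers this exponent by an explicit amount.

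KEYWORDS: data region, extreme-value theory, minimax rate, selection of mappings, max pooling

## 1. Introduction

A novelty detector has to know where the normal data lie. On the real line, the sample minimum and maximum are the natural statistics for this task. Watanabe and Watanabe (2007) derived their optimal corrections. They then estimated a multi-dimensional region by applying the corrected extremes to many 1-dimensional images of the data, obtained from random projections or kernel distances. They closed with two open questions: how the mappings should be selected, and how many should be used.

Two lines of research bear on these questions. In the first, the estimator may use the whole sample, and the minimax rates for smooth boundaries are known (Korostelev and Tsybakov, 1993; Härdle et al., 1995; Mammen and Tsybakov, 1995). In the second, the estimator uses the highest value in each cell of a partition (Geffroy, 1964; Girard and Jacob, 2003; Girard and Menneteau, 2008). These studies analyze one particular family of mappings.

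Maxima of learned mappings are also the basis of max-pooling networks for point clouds (Qi et al., 2017). Lower bounds on their width are known for the representation of arbitrary continuous set functions (Wagstaff et al., 2022). Those bounds concern worst-case inputs and continuous mappings. To our knowledge, the best statistical accuracy attainable from a given number of freely chosen maxima has not been determined.

In this paper, we determine it for regions under a graph of smoothness $\beta>2$ or under a polynomial, with a density comparable to a nonnegative power of the distance to the graph. The mappings may be arbitrary measurable functions, and they may be chosen in several rounds.

One might expect the necessary number of mappings to be the number of parameters that are fitted. For any fixed number of rounds, it is larger by a power of $n$. For example, a plane in $\mathbb R^3$ has three parameters. To estimate it at the rate $1/n$ from uniform data, the number of mappings per round must be of order $n^{1/2}$ with one round, $n^{1/6}$ with two, and $n^{1/14}$ with three.

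Section 2 states the geometric inequality behind the lower bound. Section 3 gives the main theorems, and Section 4 constructs the optimal mappings. Examples follow in Section 5, and the paper ends with a discussion and a conclusion in Sections 6 and 7. The Appendix proves the theorems.

## 2. Extreme-Value Statistics of a Mapping

Let $d\ge2$ and $m=d-1$. We write $|S|$ for the Lebesgue measure of a set $S$. A *mapping* is a Borel function $g:\mathbb R^d\to[-\infty,\infty)$. The value $-\infty$ is only a convenience, since $g$ can be replaced by $e^g$. A minimum of $g$ is obtained from a maximum of $-g$, so we speak only of maxima.

An *order* is a strict total order $\succ$ with a Borel graph. A mapping $g$ defines an order by comparing the vectors $(g(z),z)$ lexicographically. We say that $g$ *selects* the sample that is largest in this order. The selected sample determines $\max_i g(X_i)$.

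The following informal calculation explains the exponents. Suppose that the density at depth $t$ below the boundary is about $t^{\alpha-1}$, and that the level sets of $g$ are paraboloids. They cut off caps of height $h$ and probability about $h^{\alpha+m/2}$. The selected sample therefore lies in a cap with $h\approx n^{-2/(m+2\alpha)}$. For $w<h$, its depth is at most $w$ with probability about

$$
(w/h)^\alpha=n^{2\alpha/(m+2\alpha)}w^\alpha .
$$

In this sense one maximum is worth $n^{2\alpha/(m+2\alpha)}$ samples. The next theorem will show that no mapping is worth more when the height and slope of the boundary are unknown.

Let $B\subset[0,1]^m\times[-2,2]$ be a box, and let $U=[-\frac1{2m},\frac1{2m}]^m$. For $z=(\xi,\eta)$, $z'=(\xi',\eta')$ and $u\in U$, put

$$
\delta_u(z,z')=\eta-\eta'-u\cdot(\xi-\xi').
$$

This is the depth of $z'$ below the hyperplane through $z$ with slope $u$. For an order $\succ$ and a real number $h$, define

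$$
V_h(z,u)=\bigl|\{z'\in B:\ z'\succ z,\ \delta_u(z,z')>h\}\bigr|.
$$

**Theorem 1.** *There is a constant $C$, depending only on $m$, such that for every order, every $0<h\le1$ and every $v>0$,*

$$
\bigl|\{(z,u)\in B\times U:\ V_h(z,u)\le v\}\bigr|\le C\left(\frac{h^{m+1}}v+\frac vh\right). \tag{1}
$$

## 3. Estimation of the Data Region

As in the 1-dimensional problem, we put the lower endpoint at $0$ and estimate the upper endpoint, which is now a function $a$ on $Q_0=[0,1]^m$. The data region is

$$
D_a=\{(x,y):\ x\in Q_0,\ 0\le y\le a(x)\}.
$$

The samples $X_1,\dots,X_n$ are independent with density $f$. Both $a$ and $f$ are unknown, and they satisfy the following conditions.

(i) We have $1\le a\le2$, and one of two cases holds.

- In the case $2<\beta<\infty$, the derivatives of $a$ of order $\ell=\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\ell$ and constant $L>0$.
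- In the case written $\beta=\infty$, the function $a$ is a polynomial of degree at most a fixed $\ell\ge1$.

(ii) For fixed $\alpha\ge1$ and $A\ge6^\alpha$, the density vanishes outside $D_a$, and on $D_a$

$$
A^{-1}(a(x)-y)^{\alpha-1}\le f(x,y)\le A(a(x)-y)^{\alpha-1}.
$$

Uniform distributions satisfy (ii) with $\alpha=1$. The numbers $d,\alpha,\beta,\ell,L,A$ are known. Positive constants denoted by $c$ and $C$ depend only on them and may change from line to line.

A *$(k,r)$-method* works in $r$ rounds. In each round it chooses at most $k$ mappings and observes their maxima over the same $n$ samples. The mappings may depend measurably on the earlier observations and on an independent random seed. After the last round, the method outputs a set $\hat D$. The smallest average loss that can be guaranteed is

$$
R(n,k,r)=\inf_{(k,r)\text{-methods}}\ \sup_{(a,f)}E\bigl[\,|\hat D\triangle D_a|\,\bigr].
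$$

Define

$$
q=\frac m{m+2\alpha},\quad s=\frac m{m+\alpha\beta},\quad \rho=q-s,\quad \gamma=\frac{1-s}\alpha,\quad \sigma_r=\sum_{j=0}^{r-1}\rho^{\,j}.
$$

Then $0<\rho<1$. We call

$$
N_*=\min\left\{\,n,\ \ k^{1/s},\ \ \bigl(k\,n^{1-q}\bigr)^{\sigma_r}\right\} \tag{2}
$$

the *effective sample size*. If $\beta=\infty$, then $s=0$ and the second term is omitted.

**Theorem 2.** *Under (i) and (ii), for all $n,k,r\ge1$,*

$$
R(n,k,r)\ge C^{-r}N_*^{-\gamma}.
$$

*The bound still holds if the method is shown the samples that its mappings select. For $\alpha=1$ it holds over uniform densities alone, and for $\beta=\infty$ it holds over affine boundaries alone.*

**Theorem 3.** *Assume (i) and (ii). If $\beta=\infty$, assume also that $k\ge C\log^2(2n)$. Then, for all $n,k,r\ge1$ meeting this condition,*

$$
R(n,k,r)\le C\,r\,N_*^{-\gamma}.
$$

The first term of eq. (2) gives $n^{-\gamma}$, the minimax rate for estimators that see the whole sample. The second gives $k^{-\beta/m}$, the error of describing a smooth function by $k$ numbers. The third is the cost of observing only extreme values.

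**Corollary 1.** *Assume (i) and (ii), fix $r$, and put*

$$
\nu_r=s+\rho^{\,r}/\sigma_r .
$$

*Then $R(n,k_n,r)=O(n^{-\gamma})$ if and only if $\liminf k_n/n^{\nu_r}>0$. In particular $\nu_1=q$, whatever the smoothness $\beta>2$.*

(Proof of Corollary 1). We have $N_*\asymp n$ exactly when $k$ is at least of order $n^s$ and of order $n^{1/\sigma_r-1+q}$. Since $(1-\rho)\sigma_r=1-\rho^r$, the last exponent equals $\nu_r$, which exceeds $s$. Such a $k$ meets the condition of Theorem 3 for large $n$. (Q.E.D.)

The exponent $\nu_r$ decreases to $s$. The next corollary gives the number of rounds needed at this limit.

**Corollary 2.** *Assume (i) and (ii) with $\beta<\infty$. Let $k=\lceil n^s\rceil$ and $r_n=\log\log n/\log(1/\rho)$. If $r=\lceil r_n\rceil$, then $n^\gamma R(n,k,r)=O(\log\log n)$. If $r\le(1-\delta)r_n$ for a fixed $0<\delta<1$, then $n^\gamma R(n,k,r)$ grows faster than every power of $\log n$.*

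(Proof of Corollary 2). Here $N_*\asymp n^{1-\rho^r}$, uniformly in $r$. In the first case $n^{\rho^r}\le e$. In the second case $n^{\rho^r}\ge\exp((\log n)^\delta)$, while $C^r$ is at most a power of $\log n$. (Q.E.D.)

## 4. Selection of the Mappings

This section describes the method that attains Theorem 3. Its constants $J,C_0,\Lambda,C_1,i_0$ are fixed in the Appendix.

A *scale* is a pair $(b,\epsilon)$ equal to $(2^{-i},2^{-i\beta})$ if $\beta<\infty$, and to $(1,2^{-i})$ if $\beta=\infty$, where $i=0,1,\dots$. We identify it with the number $N=b^{-m}\epsilon^{-\alpha}$. The scales are then the powers of a constant $\kappa>1$, and

$$
b^{-m}=N^s,\qquad \epsilon=N^{-\gamma}.
$$

The *cells* of scale $N$ are the dyadic cubes of side $b$ in $Q_0$, with common faces assigned so that they form a partition. On a cell $Q$ with lowest corner $x_Q$ we use the coordinate $\xi=(x-x_Q)/b\in[0,1]^m$. Let $\mathcal L_Q$ be the set of polynomials in $\xi$ of degree at most $\ell$ with coefficients in $\epsilon\mathbb Z$.

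### 4.1 One round

A round passes from a scale $N$ to a scale $N'\ge N$, with pairs $(b,\epsilon)$ and $(b',\epsilon')$. It receives a number $T\ge1$ and a current estimate $P_Q\in\mathcal L_Q$ on each cell $Q$ of scale $N$. Put

$$
h=(N/n)^{2/(m+2\alpha)},\qquad w=\min\{\epsilon'/\epsilon,\ h/4\},\qquad \Delta=\frac{b'}{b\,J\,M^{1/m}},
$$

where $M$ is the least $m$-th power of a positive integer with $M\ge C_1T(h/w)^\alpha$.

(S1): For each $Q$ and each $u\in\frac{\Delta}{8\sqrt m}\mathbb Z^m\cap[-1,2]^m$, define

$$
g_u(x,y)=\frac{y-P_Q(x)}\epsilon-\Lambda|\xi-u|^2\quad(x\in Q),
$$

and $g_u=-\infty$ elsewhere. Observe the maximum $\mu$ of $g_u$ and the maxima $\mu_l^\pm$ of $g_u\pm h\xi_l/2$ for $l=1,\dots,m$.

(S2): If $\mu$ is finite, every sample that maximizes $g_u$ satisfies

$$
\mu-\mu_l^-\le h\xi_l/2\le\mu_l^+-\mu .
$$

When the two bounds coincide for every $l$, they determine $x$, and then $\mu$ determines $y$. In this case record the sample.

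(S3): On each cell $Q'$ of scale $N'$, consider the elements of $\mathcal L_{Q'}$ that lie on or above all recorded samples with $x\in Q'$. Let $P_{Q'}$ be one with the least integral over $Q'$. Ties are broken by a fixed enumeration, and $P_{Q'}=0$ if there is no minimizer.

Step (S3) is a lattice version of the usual polynomial envelope estimator (Korostelev and Tsybakov, 1993; Jirak et al., 2014).

### 4.2 The whole method

Let $i_1=\lfloor\log_2N_*\rfloor$. If $i_1<i_0$, output the empty set. Otherwise run one *chain* for each $i=i_0,\dots,i_1$, all in parallel.

Chain $i$ starts from $P_{Q_0}=0$ and uses $T=i$. Its scale after round $j$ is the largest scale not exceeding

$$
(2^{-i}N_*)^{\sigma_j/\sigma_r},\qquad j=0,\dots,r, \tag{3}
$$

where $\sigma_0=0$. It ends with a piecewise polynomial $\hat a_i$.

The coarse chains are more reliable, and we use them to control the fine chains as in the method of Lepski (1990). Put $t_i=C_0(\kappa2^i/N_*)^\gamma$ and $\tilde a_{i_1+1}=0$. For $i=i_1,\dots,i_0$, let $\tilde a_i(x)$ be the point of the interval

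$$
[\tilde a_{i+1}(x)-t_{i+1},\ \tilde a_{i+1}(x)+t_{i+1}]
$$

nearest to $\hat a_i(x)$. The output is $\hat D=\{(x,y):x\in Q_0,\ 0\le y\le\tilde a_{i_0}(x)\}$.

In the first round the mappings are quadratic polynomials, so they are linear in the feature space of the polynomial kernel of degree 2. In later rounds their level sets follow the current boundary estimate, with a relative curvature of order $\epsilon/b^2$ that decreases as the estimate improves.

## 5. Examples

We take $\alpha=1$ throughout this section.

### 5.1 Mappings fixed in advance

Let $d=2$, $\beta=3$ and $r=1$. Theorems 2 and 3 give three regimes,

$$
R(n,k,1)\asymp
\begin{cases}
k^{-3}&(k\le n^{2/9}),\\
k^{-3/4}n^{-1/2}&(n^{2/9}\le k\le n^{1/3}),\\
n^{-3/4}&(k\ge n^{1/3}).
\end{cases}
$$

An optimal estimator based on the whole sample fits about $n^{1/4}$ parameters and has loss of order $n^{-3/4}$. With $n^{1/4}$ maxima, the best possible order is $n^{-11/16}$. The lower bound applies in particular to every way of smoothing or correcting that many cell maxima.

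### 5.2 Mappings chosen in several rounds

Table 1 lists the exponents of Corollary 1.

**Table 1.** The exponent $\nu_r$ of the number of mappings per round.

| $d$ | Boundary | $r=1$ | $r=2$ | $r=3$ | Limit |
|---|---|---|---|---|---|
| 2 | polynomial | 1/3 | 1/12 | 1/39 | 0 |
| 2 | $\beta=3$ | 1/3 | 10/39 | 118/471 | 1/4 |
| 3 | polynomial | 1/2 | 1/6 | 1/14 | 0 |
| 3 | $\beta=4$ | 1/2 | 5/14 | 29/86 | 1/3 |

Consider a network in which the samples interact only through $r$ global max-pooling layers with $k$ channels each, and whose output is computed from the pooled values. It is a $(k,r)$-method, whatever the size of its other layers. To estimate the region under a plane in $\mathbb R^3$ with loss $O(1/n)$, it needs a number of channels at least of order $n^{1/(2^{r+1}-2)}$.

## 6. Discussion

The random projection procedure of Watanabe and Watanabe (2007), with given correction coefficients, is a one-round method in our sense. Theorem 2 limits it under every choice of mappings and every way of combining their extremes. Those authors also use group maxima to estimate the coefficients, and a sample mean to choose kernel centers. These further statistics are not part of our model.

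They also ask about methods that keep several order statistics, such as that of Hall (1982). In the present setting, these gain at most a logarithmic factor. To see this, divide the space into cubes so small that two samples share a cube with probability at most $n^{-2}$. Restrict $g$ to a random union of cubes, each kept with probability $1/j$. When no cube is shared, each of the $j$ highest samples is selected with probability at least $1/(ej)$. So $Cj\log n$ repetitions find them all, except with probability $n^{-3}$. For fixed $r$ and large $n$, Theorem 2 with $Ck\log n$ in place of $k$ therefore bounds methods that keep $k\le n$ extreme order statistics in each round.

For uniform data, the worth $n^{2/(d+1)}$ of one maximum is also the order of the number of convex layers of the sample (Dalal, 2004). That result concerns the peeling of convex hulls, whereas Theorem 1 concerns every fixed order of the space.

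Our lower bound removes one round at a time, an idea familiar from communication complexity (Miltersen et al., 1998). Nested hard instances, exponents that converge geometrically, and $\log\log n$ rounds also occur in batched optimization (Duchi et al., 2018). Two difficulties are particular to our problem. All rounds use the same samples, and one mapping can probe many parts of the boundary at once. Steps 3 and 5 of the proof of Theorem 2 deal with them.

Several cases remain open. We have not treated $\alpha<1$, $\beta\le2$, general closed boundaries, or adaptation to unknown $\alpha$ and $\beta$. When $r$ grows, the factors $C^{-r}$ and $Cr$ do not match.

## 7. Conclusion

Under conditions (i) and (ii), we showed that $r$ rounds of $k$ extreme values carry the effective sample size in eq. (2). For fixed $r$ this determines the minimax loss up to constants, with $k\ge C\log^2(2n)$ in the polynomial case. The optimal order is attained by small clusters of paraboloid mappings that flatten from round to round. The number of mappings per round needed to match the whole sample is of order $n^{s+\rho^r/\sigma_r}$.

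## Appendix

### Proof of Theorem 1

Put $\theta=h^{m+1}/v$ and $U_z=\{u\in U:V_h(z,u)\le v\}$. The points $z$ with $|U_z|\le\theta$ contribute at most $4\theta$ to the left side of eq. (1).

Suppose that $|U_z|>\theta$. Choose a simplex $S$ with vertices $u_0,\dots,u_m\in U_z$ whose volume is at least half the supremum over such simplices. Replacing $u_i$ by a point $u$ multiplies the volume by $|\lambda_i|$, where $\lambda_0,\dots,\lambda_m$ are the barycentric coordinates of $u$. Hence $|\lambda_i|\le2$ on $U_z$, and $|U_z|\le C|S|$.

Let $S'\subset S\subset U$ be the set where all $\lambda_i\ge1/(2m+2)$. Its volume is $2^{-m}|S|$. We claim that, for a constant $C'$,

$$
V_{-h}(z,u)\le C'v\qquad(u\in S'). \tag{4}
$$

Take $z'\succ z$ in $B$ with $\delta_u(z,z')>-h$. The points for which $\delta_{u_i}(z,z')>h$ for some $i$ have total measure at most $(m+1)v$. For the other points, the identity $\delta_u=\sum_i\lambda_i\delta_{u_i}$ gives

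$$
-4(m+1)h\le\delta_{u_i}(z,z')\le h\qquad(i=0,\dots,m).
$$

The affine map $z'\mapsto(\delta_{u_i}(z,z'))_i$ has Jacobian $m!\,|S|$ in absolute value. So these points have measure at most $Ch^{m+1}/|S|\le Ch^{m+1}/\theta=Cv$. This proves eq. (4).

Let $\Gamma=\{(z,u)\in B\times U:V_{-h}(z,u)\le C'v\}$. By eq. (4), the points $z$ with $|U_z|>\theta$ contribute at most $C|\Gamma|$.

To bound $|\Gamma|$, fix $u$. Cut $B$ into at most $C/h$ slabs, in each of which $\eta-u\cdot\xi$ ranges over a half-open interval of length $h$. Let $F$ be the set of $z$ in one slab with $(z,u)\in\Gamma$. Any $z,z'\in F$ satisfy $\delta_u(z,z')>-h$. Since the order is total,

$$
\frac{|F|^2}2=\int_F|\{z'\in F:z'\succ z\}|\,dz\le C'v\,|F|.
$$

Thus $|F|\le2C'v$. Summing over the slabs and integrating over $u$ gives $|\Gamma|\le Cv/h$. (Q.E.D.)

### Proof of Theorem 2

We let the method see the selected samples, and we bound its loss averaged over a random pair $(a,f)$. We write $f(S)=\int_Sf$.

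**Step 1. A random region.** Fix $H\ge1$ and scales $1=N_0<\dots<N_H$ with $N_{j+1}\ge\kappa^3N_j$. Put $\tau_j=c_0\epsilon_j$, where $c_0\le1/6$ is a small constant. Then $\tau_{j+1}\le\tau_j/8$.

If $\beta<\infty$, let $\Xi=[\frac14,\frac34]^m$, and let $\psi$ be a smooth function with values in $[0,1]$ that equals $1$ on $\Xi$ and has compact support in $(0,1)^m$. If $\beta=\infty$, let $\Xi=[0,1]^m$ and $\psi=1$.

Form a tree with root $Q_0$. The children of a cell of level $j<H$ are the cells of scale $N_{j+1}$ that tile its part $\{\xi\in\Xi\}$. Level $j$ has $M_j=|\Xi|^jN_j^s$ cells.

Give each cell $Q$ of the tree an independent label $l_Q$.

- With probability $1/2$ the cell is *raised*, and $l_Q=3$.
- Otherwise it is *tilted*, and $l_Q(\xi)=t+u\cdot\xi$ with $(t,u)$ uniform on $[-\frac12,\frac12]\times U$. In this case $|l_Q|\le1$.

A cell is *active* if all its strict ancestors are tilted. At level $j$ this has probability $2^{-j}$. For $Q$ of level $j$, put $\phi_Q=\tau_j\psi(\xi)l_Q(\xi)$ on $Q$ and $\phi_Q=0$ elsewhere. Define

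$$
a=\frac32+\sum_{Q\text{ active}}\phi_Q .
$$

For an active $Q$, let $a_Q$ be $3/2$ plus the terms of its strict ancestors. Induction from level $H$ gives $|a-a_Q|\le3\tau_j$ on $Q$. In particular $1\le a\le2$.

If $\beta=\infty$, then $a$ is affine. If $\beta<\infty$, the derivatives of order $\ell\ge2$ of $\phi_Q$ have Hölder constant at most $Cc_0$, and they vanish outside $Q$ and on its children. At each point at most one cell contributes to these derivatives, so those of $a$ have Hölder constant at most $2Cc_0$. Thus (i) holds for small $c_0$.

The *window* of an active cell of level $j$ is

$$
W_Q=\{(x,y):x\in Q,\ |y-a_Q(x)|\le6\tau_j\}.
$$

It contains the windows of its active children. For $z=(x,y)$ with $x\in Q_0$, let $\bar a(z)$ be $3/2$ plus the terms $\phi_Q(x)$ of the active cells with $z\in W_Q$. Let $f$ be proportional to

$$
(\bar a(z)-y)^{\alpha-1}\,\mathbf 1\{0\le y\le\bar a(z)\}. \tag{5}
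$$

If $\bar a(z)\ne a(x)$, then $\bar a(z)=a_Q(x)$ for the first active $Q\ni x$ whose window misses $z$. In that case $(a(x)-y)/(\bar a(z)-y)\in[\frac12,\frac32]$. Hence $f$ vanishes outside $D_a$. After normalization, $f/(a-y)^{\alpha-1}$ lies between $\alpha3^{1-\alpha}2^{-\alpha}$ and $\alpha3^{\alpha-1}$ on $D_a$. So (ii) holds, and $f$ is uniform if $\alpha=1$.

We use two further properties. First, $f(W_Q)\le C/N_j$. Second, outside $W_Q$ the function in eq. (5) does not depend on the labels of $Q$ and its descendants.

On $W_Q$ we use the local coordinates $\xi$ and $\eta=(y-a_Q(x))/\tau_j$, and we put $B=\Xi\times[-2,2]$. If $Q$ is tilted and $j<H$, the windows of its children form, up to a null set, the strip

$$
\Sigma=\{\xi\in\Xi,\ |\eta-l_Q(\xi)|\le w\}\subset B,\qquad w=6\tau_{j+1}/\tau_j .
$$

In local coordinates the density on $\Sigma$ is at most $Cw^{\alpha-1}/N_j$. If $Q$ is raised, the density on $B$ is at least $c/N_j$.

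**Step 2. One order in one window.** Let $Q$ be active, of level $j<H$, with $N_j\le n$. Fix an order and all labels outside the subtree of $Q$. Draw $n'\in[n/2,n]$ points from $f$. We claim that, given that $Q$ is tilted,

$$
\Pr(\text{the largest point in }W_Q\text{ lies in }\Sigma)\le C\theta_j,\qquad \theta_j=w^\alpha(n/N_j)^{1-q}. \tag{6}
$$

Put $h=(N_j/n)^{2/(m+2\alpha)}$, so that $\theta_j=(w/h)^\alpha$. We may assume $w\le h/2$.

If $z\in\Sigma$, $z'\in B$ and $\delta_u(z,z')>h$, then $l_Q(\xi')-\eta'>h-w\ge h/2$. So $z'$ lies below $\Sigma$, and the local density at $z'$ is at least $ch^{\alpha-1}/N_j$. For $z$ to be the largest point, no other point may fall among those $z'$ with $z'\succ z$. We use $(1-p)^{n'-1}\le e^{1-n'p}$ and $n/N_j=h^{-\alpha-m/2}$. Given all labels, the probability in eq. (6) is then at most

$$
Ch^{-\alpha-m/2}w^{\alpha-1}\int_\Sigma\exp\left(-\frac{cV_h(z,u)}{h^{1+m/2}}\right)dz .
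$$

For fixed $z$ and $u$, the probability over $t$ that $z\in\Sigma$ is at most $2w$. Theorem 1 with $v=ih^{1+m/2}$, for $i=1,2,\dots$, gives

$$
\int_U\int_B\exp\left(-\frac{cV_h(z,u)}{h^{1+m/2}}\right)dz\,du\le C\sum_{i\ge1}e^{-c(i-1)}\,i\,h^{m/2}\le Ch^{m/2}.
$$

Together these prove eq. (6).

**Step 3. A run without the window.** Fix a cell $Q$ of level $j\ge1$ and condition on its being active. Let $\omega$ be the labels in its subtree. We generate the samples in two stages.

First draw $Y_1,\dots,Y_n$ from $f$ conditioned to lie outside $W_Q$. By Step 1, this law does not depend on $\omega$. Then replace each $Y_i$, independently with probability $f(W_Q)$, by a draw from $f$ conditioned to lie in $W_Q$. The result is a sample $X_1,\dots,X_n$ from $f$.

Let $\mathcal F$ be generated by the seed, the labels outside the subtree, and the $Y_i$. Then $\omega$ is independent of $\mathcal F$. The *reference run* is the method applied to the $Y_i$, and it is $\mathcal F$-measurable.

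Let $I$ be the set of indices selected during the reference run, and let $\mathcal E$ be the event that none of them is replaced. Then

$$
\Pr(\mathcal E^c\mid\mathcal F,\omega)\le\pi_j:=C\min\{rk,n\}/N_j .
$$

Given $\mathcal F$, $\omega$ and $\mathcal E$, the samples in $W_Q$ are distributed as those among $n'=n-|I|$ independent draws from $f$ that fall in $W_Q$.

If a mapping in the reference run selects the point $Y$, we call $\{z\in W_Q:z\succ Y\}$ its *swept set*. Suppose that $\mathcal E$ holds and that the actual and reference runs agree before some round. They then use the same mappings in that round. A mapping selects a point of $W_Q$ in the actual run if its swept set contains a sample. Otherwise it selects the same point in both runs.

We say that $W_Q$ is *hit* when the actual run selects a point in it. On $\mathcal E$, the two runs agree until the first hit.

**Step 4. Windows that are not hit cause a loss.** Let $p$ be the average, over the cells of level $H$, of the probability that $W_Q$ is ever hit, given that $Q$ is active. We claim that

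$$
p+\pi_H\le\tfrac14\quad\Longrightarrow\quad E|\hat D\triangle D_a|\ge C^{-H}N_H^{-\gamma}. \tag{7}
$$

For an active $Q$ of level $H$, consider the set $\{\xi\in\Xi,\ 1<\eta<3\}$. It is contained in $D_a$ if $Q$ is raised and is disjoint from $D_a$ if $Q$ is tilted. Guess that $Q$ is raised when the output covers at least half of this set.

The guess of the reference run is independent of the label, so it is wrong with probability $1/2$. By Step 3, the guess of the actual run is wrong with probability at least $1/2-p-\pi_H\ge1/4$, on average over $Q$. Each wrong guess causes a loss of at least $|\Xi|b_H^m\tau_H$ above $Q$. The expected number of active cells is $2^{-H}M_H=(|\Xi|/2)^Hb_H^{-m}$. This proves eq. (7).

**Step 5. One round gains only one level.** Suppose that $H=r$, $N_r\le n$, $rk\le n/2$ and $\pi_1\le1/2$. Let $p_j$ be the average, over the cells of level $j$, of the probability that $W_Q$ is hit in the first $j$ rounds, given that $Q$ is active. We prove

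$$
p_1\le\frac{Ck\theta_0}{M_1},\qquad p_{j+1}\le C\left(p_j+\pi_j+\frac{2^jk\theta_j}{M_{j+1}}\right)\quad(1\le j<r). \tag{8}
$$

The mappings of the first round depend only on the seed. So the first inequality follows by applying eq. (6) to each of them.

For the second, fix $Q$ of level $j$, condition on its being active, and use Step 3. We need the following notation.

- $\mathcal T$ is the event that $W_Q$ is hit in the first $j$ rounds.
- $S_0$ is the union of the swept sets of those rounds.
- $S_i$, for $1\le i\le k$, is the swept set of the $i$-th mapping of round $j+1$, with $S_0$ removed.
- $Z_i$ is the $i$-th point selected in round $j+1$ of the actual run.
- $f_+$ is the density when $Q$ is raised.

The sets $S_0,S_i$ and the density $f_+$ are $\mathcal F$-measurable. On $\mathcal E$, the event $\mathcal T$ occurs exactly when $S_0$ contains a sample. On $\mathcal E\setminus\mathcal T$, we have $Z_i\in W_Q$ exactly when $S_i$ contains a sample.

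Let $\mathcal V=\{nf_+(S_0)>1/2\}$. Given $\mathcal F$, the probability that $Q$ is raised and $\mathcal E$ holds is at least $1/4$. On $\mathcal V$ we therefore have $\Pr(\mathcal T\mid\mathcal F)\ge(1-e^{-1/4})/4$, and so

$$
\Pr(\mathcal V)\le C\Pr(\mathcal T). \tag{9}
$$

On $\mathcal V^c$, given that $Q$ is raised and $\mathcal E$ holds, the set $S_0$ contains no sample with probability at least $1/2$. Hence, on $\mathcal V^c$,

$$
\Pr(Z_i\in W_Q\mid\mathcal F)\ge\tfrac18\bigl(1-e^{-nf_+(S_i)/2}\bigr)\ge c\min\{1,nf_+(S_i)\}. \tag{10}
$$

Let $\mathcal A_i$ be the event that $\mathcal E\setminus\mathcal T$ holds, $Q$ is tilted, and $Z_i\in\Sigma$. We bound its probability in two ways.

On $\mathcal A_i$, the largest sample in $W_Q$ for an $\mathcal F$-measurable order lies in $\Sigma$. For each $\omega$, bound the probability of $\mathcal A_i$ by its conditional probability given $\mathcal E$, and then average over $\omega$. Eq. (6) gives $\Pr(\mathcal A_i\mid\mathcal F)\le C\theta_j$.

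The event $\mathcal A_i$ also requires a sample in $S_i\cap\Sigma$. Average over $t$ and use the two density bounds at the end of Step 1. With volume measured in local coordinates, we get

$$
\Pr(\mathcal A_i\mid\mathcal F)\le C\frac n{N_j}w^\alpha|S_i\cap B|\le Cw^\alpha nf_+(S_i)\le C\theta_j\,nf_+(S_i).
$$

Comparing both bounds with eq. (10), we obtain

$$
\Pr(\mathcal A_i\cap\mathcal V^c)\le C\theta_j\Pr(Z_i\in W_Q). \tag{11}
$$

The fraction of the children of $Q$ that are active and whose windows are hit in the first $j+1$ rounds is at most

$$
\mathbf 1_{\mathcal E^c}+\mathbf 1_{\mathcal T}+\mathbf 1_{\mathcal V}+\frac{M_j}{M_{j+1}}\sum_i\mathbf 1_{\mathcal A_i\cap\mathcal V^c}.
$$

The expectation of that fraction, averaged over $Q$, is $p_{j+1}/2$. The right sides of eqs. (9) and (11) involve only the actual run. Since the windows of level $j$ are disjoint,

$$
\sum_Q\Pr(Z_i\in W_Q\mid Q\text{ active})\le2^j .
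$$

Taking expectations and averaging over $Q$ now gives eq. (8).

**Step 6. Choice of the scales.** Let $K_0$ be a large constant.

First take $H=1$, and let $N_1$ be the least scale exceeding $K_0n$. A window contains a sample with probability at most $Cn/N_1$, so eq. (7) gives $R\ge cn^{-\gamma}$.

If $\beta<\infty$, take also $H=1$ with $N_1$ the least scale exceeding $(K_0rk)^{1/s}$. At most $rk$ of the $M_1=|\Xi|N_1^s$ windows are hit, so eq. (7) gives $R\ge c(rk)^{-\gamma/s}$.

Put $N_\circ=\min\{n,k^{1/s}\}$, with $N_\circ=n$ if $\beta=\infty$. We have shown that

$$
R\ge C^{-r}N_\circ^{-\gamma}. \tag{12}
$$

Now put $G=kn^{1-q}$ and $K=K_0^r$. It remains to show $R\ge C^{-r}G^{-\gamma\sigma_r}$. In two cases this follows from eq. (12).

- If $(KG)^{\sigma_r}>n$, then $N_\circ\le K^{1/(1-\rho)}G^{\sigma_r}$.
- If $(KG)^{\rho^{r-1}}<\kappa^4$, we use $G\ge N_\circ^{1-\rho}$ to get $N_\circ\le G^{\sigma_r}G^{\rho^r/(1-\rho)}\le CG^{\sigma_r}$.

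Otherwise take $H=r$, and let $N_j$ be the largest scale not exceeding $(KG)^{\sigma_j}$. Then $N_{j+1}\ge\kappa^3N_j$, $N_r\le n$ and $rk\le n/2$. Since $\sigma_{j+1}=1+\rho\sigma_j$, we also have

$$
N_{j+1}\ge KGN_j^\rho/\kappa .
$$

It follows that $\pi_j\le Cr/K$ for $j\ge1$, and that

$$
\frac{k\theta_j}{M_{j+1}}=6^\alpha|\Xi|^{-j-1}\,\frac{GN_j^\rho}{N_{j+1}}\le\frac{C^r}K .
$$

By eq. (8), $p_r+\pi_r\le C^r/K_0^r$, where $C$ does not depend on $K_0$. For large $K_0$ this is at most $1/4$. Then eq. (7) gives $R\ge C^{-r}(KG)^{-\gamma\sigma_r}$. Since $\sigma_r\le1/(1-\rho)$, this is the required bound. (Q.E.D.)

### Proof of Theorem 3

We use the notation of Section 4. The *depth* of a point $(x,y)\in D_a$ is $a(x)-y$.

**Step 1. The fit.** Let $Q$ be a cell of scale $(b,\epsilon)$, divided into $J^m$ congruent subcubes. Suppose that over each subcube there is a recorded sample of depth at most $\epsilon$. We claim that, for suitable constants $J$ and $C_0\ge2$, the polynomial fitted on $Q$ by the rule (S3) satisfies

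$$
|P-a|\le C_0\epsilon\quad\text{on }Q. \tag{13}
$$

Taylor's theorem and rounding give $P^*\in\mathcal L_Q$ with $a\le P^*\le a+C\epsilon$ on $Q$. Every recorded point is a true sample, so $P^*$ is feasible in (S3).

Let $P$ be feasible with $\int_QP\le\int_QP^*$, and regard $p=(P-P^*)/\epsilon$ as a polynomial in $\xi$. It is at least $-C$ at some point of every subcube. Norms on polynomials of degree at most $\ell$ are equivalent, so $p\ge-C-C\|p\|_\infty/J$ everywhere. Since $\int p\le0$,

$$
\|p\|_\infty\le C\|p\|_1\le 2C\,\|\max(-p,0)\|_\infty\le C'+C'\|p\|_\infty/J .
$$

For $J\ge2C'$ we get $\|p\|_\infty\le2C'$. Only finitely many elements of $\mathcal L_Q$ satisfy this, so a minimizer exists and obeys eq. (13).

Call $P\in\mathcal L_Q$ *accurate* if it satisfies eq. (13). There are at most $C$ accurate polynomials on each cell. For each of them, $\varphi=(a-P)/\epsilon$ is, as a function of $\xi$, a bounded polynomial plus a rescaled Taylor remainder. The remainder has bounded first and second derivatives because $\beta>2$. Fix a constant $\Lambda\ge1$ that bounds $|\nabla\varphi|$ and the operator norm of $\nabla^2\varphi$.

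**Step 2. One round.** We show that there is a constant $c_1>0$ with the following property. If $T^{1/q}N'\le c_1n$, then the round of Section 4.1 uses at most

$$
CT\max\{(N')^s,\ N'N^{-\rho}n^{q-1}\} \tag{14}
$$

mappings, and for cells $Q'\subset Q$ of scales $N'$ and $N$,

$$
\Pr(P_Q\text{ is accurate and }P_{Q'}\text{ is not})\le Ce^{-T}. \tag{15}
$$

Here $P_Q$ may depend on the samples in any way.

We have $M\le CT\max\{1,(h\epsilon/\epsilon')^\alpha\}$ and

$$
(h\epsilon/\epsilon')^\alpha=(N/n)^{1-q}(N'/N)^{1-s}.
$$

The number of mappings is at most $C(b\Delta)^{-m}\le CM(N')^s$, which gives eq. (14). Also, since $q>s$,

$$
Th^{m/2}\le T\left(\frac{N'}n\right)^q\left(\frac{b'}b\right)^m,\qquad
Th^{m/2}\left(\frac{h\epsilon}{\epsilon'}\right)^\alpha=T\,\frac{N'}n\left(\frac{b'}b\right)^m .
$$

Thus $Mh^{m/2}\le Cc_1^q(b'/b)^m$. If $c_1$ is small enough in terms of $C_1$, this gives $\Delta\ge8\sqrt h$.

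Fix a nonrandom accurate $P_Q$. Divide each of the $J^m$ subcubes of $Q'$ into $M$ congruent blocks. In the coordinate $\xi$ of $Q$, a block has side $\Delta$. For a block with center $\zeta$, let $u$ be a grid point nearest to $\zeta-\nabla\varphi(\zeta)/(2\Lambda)$, and put

$$
\Phi(\xi)=\varphi(\xi)-\Lambda|\xi-u|^2 .
$$

The eigenvalues of its Hessian lie in $[-3\Lambda,-\Lambda]$, and $|\nabla\Phi(\zeta)|\le\Lambda\Delta/8$. Its maximizer $\xi^*$ on the unit cube is therefore within $\Delta/4$ of $\zeta$. In particular it is an interior point, and

$$
\tfrac12\Lambda|\xi-\xi^*|^2\le\Phi(\xi^*)-\Phi(\xi)\le\tfrac32\Lambda|\xi-\xi^*|^2 .
$$

Consider the cap $\mathcal K=\{z\in D_a:g_u(z)\ge\Phi(\xi^*)-h\}$. Its points have depth at most $h\epsilon$ and satisfy $|\xi-\xi^*|\le\sqrt{2h}<\Delta/4$. So the cap lies over its own block. By (ii),

$$
f(\mathcal K)\le Ch^{\alpha+m/2}/N=C/n .
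$$

Let $\mathcal K'\subset\mathcal K$ consist of the points of $D_a$ with depth at most $w\epsilon$ and $|\xi-\xi^*|^2\le h/(6\Lambda)$. On $\mathcal K'$ we have $g_u\ge\Phi(\xi^*)-h/2$, and (ii) gives $f(\mathcal K')\ge c(w/h)^\alpha/n$.

Say that the block *succeeds* if $\mathcal K$ contains exactly one sample and this sample lies in $\mathcal K'$. That sample then maximizes $g_u$ with a margin of at least $h/2$. It therefore also maximizes every $g_u\pm h\xi_l/2$, and (S2) records it. Its depth is at most $w\epsilon\le\epsilon'$.

Suppose for the moment that the sample size is Poisson with mean $n$. The caps are disjoint, so the blocks succeed independently. Each succeeds with probability at least $c(w/h)^\alpha$, where $c$ does not depend on $C_1$ or $c_1$. Take $C_1=1/c$. Then the probability that all $M$ blocks of a subcube fail is at most $e^{-T}$.

This event depends only on the samples in the union of the caps, whose mass $\mu_0$ is at most $Ah^\alpha\le1/2$ for small $c_1$. Conditioning on a total of $n$ samples multiplies its probability by at most

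$$
\frac{\max_i\Pr\{\mathrm{Poisson}(n(1-\mu_0))=i\}}{\Pr\{\mathrm{Poisson}(n)=n\}}\le C,
$$

by Stirling's formula.

Finally, take a union bound over the $J^m$ subcubes and over the at most $C$ accurate choices of $P_Q$. This covers any dependence of $P_Q$ on the samples. Step 1, applied to $Q'$, now gives eq. (15).

**Step 3. The chains.** If $i_1<i_0$, then $N_*$ is bounded and the empty set has the required loss. Assume that $i_1\ge i_0$.

Take $i_0$ so large that $i^{1/q}2^{-i}\le c_1$ for all $i\ge i_0$. Since $N_*\le n$, Step 2 applies to every round of every chain. By eqs. (2) and (3), consecutive scales $N\le N'$ of chain $i$ satisfy

$$
N'N^{-\rho}n^{q-1}\le\kappa(2^{-i}N_*)^{1/\sigma_r}n^{q-1}\le\kappa\,2^{-i(1-\rho)}k .
$$

If $\beta<\infty$, we also have $(N')^s\le2^{-is}k$. By eq. (14), all chains together then use at most

$$
Ck\sum_{i\ge i_0}i\,\bigl(2^{-is}+2^{-i(1-\rho)}\bigr)
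$$

mappings in each round, and this is at most $k$ for large $i_0$. If $\beta=\infty$, then $(N')^s=1$, and the total is at most $k/2+C\log^2(2n)$. This is at most $k$ by assumption. So the construction is a $(k,r)$-method.

The initial polynomial $0$ is accurate because $C_0\ge2$. Fix $x$, and apply eq. (15) to the cells that contain it. We obtain

$$
\Pr(|\hat a_i(x)-a(x)|>t_i)\le Cre^{-i}.
$$

Let $i_0\le i\le i_1+1$, and suppose that $|\hat a_l(x)-a(x)|\le t_l$ for every chain $l\ge i$. We have $t_{i_1+1}\ge2$, and projection onto an interval that contains $a(x)$ does not increase the error. Downward induction therefore gives $|\tilde a_i(x)-a(x)|\le t_i$. The remaining steps move the estimate by at most $\sum_{l\le i}t_l\le Ct_i$.

Considering the largest index of a chain that fails at $x$, we conclude that

$$
E|\tilde a_{i_0}(x)-a(x)|\le Ct_{i_0}+Cr\sum_{i=i_0}^{i_1}e^{-i}t_{i+1}\le CrN_*^{-\gamma},
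$$

because $2^\gamma\le2<e$. Integration over $x\in Q_0$ completes the proof. (Q.E.D.)

## REFERENCES

Dalal, K. (2004), "Counting the onion," *Random Structures and Algorithms*, 24: 155–165.

Duchi, J., Ruan, F., and Yun, C. (2018), "Minimax bounds on stochastic batched convex optimization," *Proceedings of the 31st Conference on Learning Theory*.

Geffroy, J. (1964), "Sur un problème d'estimation géométrique," *Publ. Inst. Statist. Univ. Paris*, 13.

Girard, S., and Jacob, P. (2003), "Extreme values and Haar series estimates of point process boundaries," *Scandinavian Journal of Statistics*, 30: 369–384.

Girard, S., and Menneteau, L. (2008), "Smoothed extreme value estimators of non-uniform point processes boundaries with application to star-shaped supports estimation," *Communications in Statistics – Theory and Methods*, 37; arXiv:1103.6112.

Hall, P. (1982), "On estimating the endpoint of a distribution," *Annals of Statistics*, 10: 556–568.

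Härdle, W., Park, B. U., and Tsybakov, A. B. (1995), "Estimation of non-sharp support boundaries," *Journal of Multivariate Analysis*, 55: 205–218.

Jirak, M., Meister, A., and Reiß, M. (2014), "Adaptive function estimation in nonparametric regression with one-sided errors," *Annals of Statistics*, 42: 1970–2002.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35: 454–466.

Mammen, E., and Tsybakov, A. B. (1995), "Asymptotical minimax recovery of sets with smooth boundaries," *Annals of Statistics*, 23: 502–524.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998), "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, 57: 37–49.

Qi, C. R., Su, H., Mo, K., and Guibas, L. J. (2017), "PointNet: Deep learning on point sets for 3D classification and segmentation," *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*.

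Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. (2022), "Universal approximation of functions on sets," *Journal of Machine Learning Research*, 23; arXiv:2107.01959.

Watanabe, K., and Watanabe, S. (2007), "Estimating the data region using minimum and maximum values," *Interdisciplinary Information Sciences*, 13: 151–161.
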